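# Optimal Nudging Kernels for a Non-Local Traffic Flow Model on a Ring-Road

Claude

*Autonomous unpublished manuscript*

## Abstract

In the traffic flow model of Karafyllis, Theodosis and Papageorgiou, a vehicle is slowed down by the density ahead of it and is "nudged" forward by a weighted average of the density behind it. The shape of this weight does not affect the fundamental diagram. We ask which non-increasing weight gives the largest worst-case exponential rate of convergence to uniform flow. We assume that the look-ahead is uniform over a distance $\eta\le 1/4$ and that the length of the ring is only known to lie in $[1/2,1]$. If the nudging gain is below an explicit threshold, the unique optimal kernel looks back exactly $\eta/2$, even when the whole road can be observed. For all larger gains we find the unique optimum among kernels with horizon at most $\eta$. Kernels and rates are given in terms of Bessel and trigonometric functions, and the rates hold for the nonlinear model with positive Lipschitz data of any size. We also solve the joint design of both kernels under a common bound on their horizons, and the corresponding nudging problem on a ring of length one with $\eta=1/q$, $q\ge5$ an integer.

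## 1. Introduction

Non-local versions of the Lighthill-Whitham-Richards model let the speed depend on an average of the downstream density (see [3]). Automated vehicles can also react to upstream traffic, an effect called nudging in [11]. Karafyllis, Theodosis and Papageorgiou [8] introduced a conservation law with both effects and proposed to treat the nudging term as a feedback law to be designed. On a ring of length one, they showed that uniform look-ahead over a rational distance $\eta$ admits undamped waves, and that the nudging kernel $1-s$, spread over the whole ring, gives local exponential stability. Because that kernel needs the entire density profile, they also simulated a truncated version, rescaled so that the fundamental diagram is unchanged.

Huang and Du [7] computed the Fourier symbol of the look-ahead model and proved global exponential stability for a linear speed function and non-constant, non-increasing $C^1$ kernels. Stabilization by a leading vehicle was studied in [6]. In these works the kernel is given. To our knowledge, the following question has not been considered: *among all nudging kernels that produce the same fundamental diagram, which one stabilizes fastest, and how far back does it look?*

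For uniform look-ahead with $\eta\le1/4$ and a ring of unknown length in $[1/2,1]$, we show that:

(i) for weak nudging, the best kernel of any horizon has horizon exactly $\eta/2$ (Theorem 3.1);

(ii) for intermediate and strong nudging, the best kernel of horizon at most $\eta$ is again explicit, and it uses the full horizon precisely from a second threshold on (Theorem 3.1).

We also find the best rate when both kernels are free (Theorem 3.2), and we treat the ring of known length one with $\eta=1/q$, $q\ge5$ (Theorem 3.3). For the numerical example of [8], the optimal kernel is six times faster in the worst case than the whole-ring kernel, and it uses a tenth of the road.

The proofs rely on linear programming duality, as in the fastest mixing problem for Markov processes [12]. The closest extremal problems come from approximation theory. If the look-ahead term is dropped and the height of the kernel is fixed instead of its integral, one obtains the dual of the problem of the sharp constant in Jackson's $L^2$ inequality. The sine weight in the proof of Theorem 3.2 goes back to Chernykh [5], and the device of applying $d^2/ds^2+\kappa^2$ to a convolution square is due to Yudin [13]. Babenko [1] and Balaganskii [2] found Jackson constants for steps that divide the period, which is the arithmetic situation of Theorem 3.3. Positive definite extensions of linear functions of $|s|$ are classical (see [10]). The new difficulty in Theorem 3.1 is that the look-ahead prescribes an atom of the unknown measure. The horizon then becomes a free boundary, and this leads to Bessel functions.

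Section 2 describes the model and identifies its decay rate. Section 3 states the main results and Section 4 evaluates them on examples. Proofs are in Section 5 and open cases in Section 6. The Appendix proves the auxiliary result of Section 2.

**Notation.**

* $\mathbb R_+=[0,\infty)$ and $s_+=\max(s,0)$. The profile $\rho(t,\cdot)$ is written $\rho[t]$, and $\|\cdot\|_p$ is the $L^p$ norm over one period.
* $(u*v)(r)=\int_0^r u(s)v(r-s)\,ds$. For $\varphi\in L^2(0,r)$, $\hat\varphi(y)=\int_0^r\varphi(x)e^{-iyx}dx$.
* $J_0,J_1$ are the Bessel functions of the first kind and $\mathcal J(\theta)=\int_0^\theta J_0$. Recall that $J_0'=-J_1$, $(tJ_1)'=tJ_0$, and $0<J_1<J_0<1$ on $(0,\pi/4]$.
* $\mathcal W_r$ is the set of non-increasing, right-continuous functions $w:\mathbb R_+\to\mathbb R_+$ with $\int w=1$ and $w(r)=0$, and $\mathcal W=\bigcup_{r>0}\mathcal W_r$. The *horizon* of $w$ is the least such $r$.
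* $\mu_w$ is the finite measure on $(0,\infty)$ with $w(s)=\mu_w((s,\infty))$. Thus $\int s\,d\mu_w=1$.

## 2. The Model and Its Decay Rate

The model of [8] on a ring of length $L$ is

$$\rho_t+(\rho v)_x=0,\qquad \rho(t,x+L)=\rho(t,x),\tag{2.1}$$

$$v(t,x)=f\left(\int_0^\infty\omega(s)\rho(t,x+s)\,ds\right)g\left(\int_0^\infty w(s)\rho(t,x-s)\,ds\right).\tag{2.2}$$

Throughout, $\omega,w\in\mathcal W$, and $f,g\in C^3(\mathbb R_+)$ are positive with $f'<0<g'$. The integral of the nudging kernel of [8] has been absorbed into $g$. The fundamental diagram is therefore $\rho f(\rho)g(\rho)$ for all kernels.

Fix a mean density $\rho^*>0$, and define the look-ahead gain, the nudging gain and their ratio:

$$a=\rho^*|f'(\rho^*)|g(\rho^*),\qquad b=\rho^*f(\rho^*)g'(\rho^*),\qquad\beta=b/a .$$

Put

$$\nu=a\mu_\omega+b\mu_w,\qquad\Lambda(y)=\int(1-\cos ys)\,d\nu(s),\qquad\lambda_L=\inf_{k=1,2,\dots}\Lambda(2\pi k/L).\tag{2.3}$$

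The next result shows that $\lambda_L$ is the quantity to be maximized.

**Proposition 2.1:** *Let $L\in[1/2,1]$ and $0<\rho_{\min}<\rho^*<\rho_{\max}$. Let $X$ be the set of Lipschitz, $L$-periodic functions with mean $\rho^*$ and values in $[\rho_{\min},\rho_{\max}]$. For each initial profile $\rho_0\in X$, (2.1), (2.2) has a unique positive, locally Lipschitz solution, and $\rho[t]\in X$ for all $t\ge0$. Consider the estimate*

$$\|\rho[t]-\rho^*\|_2\le Ce^{-\gamma t}\|\rho_0-\rho^*\|_2\quad\text{for all }t\ge0,\ \rho_0\in X.\tag{2.4}$$

**(a)** *If (2.4) holds for some $C$, then $\gamma\le\lambda_L$.*

**(b)** *If $\mu_w$ dominates a positive multiple of Lebesgue measure on some interval, then (2.4) holds with $\gamma=\lambda_L$ and with $C$ independent of $L$.*

The number $\lambda_L$ is sensitive to arithmetic relations between $L$ and the horizons. As observed in [8], no measurement can confirm or exclude such relations. Our main objective is therefore the rate guaranteed on every ring of length $L\in[1/2,1]$:

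$$\lambda:=\inf_{1/2\le L\le1}\lambda_L=\inf_{y\ge2\pi}\Lambda(y).\tag{2.5}$$

The second equality holds because every number $x\ge1$ equals $k/L$, with $k$ its integer part and $L\in(1/2,1]$.

## 3. Optimal Design of the Kernels

Let $0<\eta\le1/4$. For $\theta,\alpha\ge0$ with $0<\theta+\alpha\le\pi/4$, set

$$h=\frac\eta2,\qquad\kappa=\frac{\theta+\alpha}{h},\qquad d=\frac\theta\kappa,\qquad\xi=\eta-d,\qquad A=\frac{J_0(\theta)}{\cos\alpha},$$

$$\phi(x)=\begin{cases}J_0(\kappa x),&0\le x\le d,\\ A\cos\kappa(x-h),&d\le x\le\xi,\\ J_0(\kappa(\eta-x)),&\xi\le x\le\eta,\end{cases}\qquad\psi(s)=\int_0^{\eta-s}\phi(x)\phi(x+s)\,dx.\tag{3.1}$$

With $J_0,J_1$ evaluated at $\theta$, define

$$M=\mathcal J(\theta)+J_0\tan\alpha,\qquad B(\theta,\alpha)=M^2-1+\frac{J_0^2\tan\alpha+\theta J_0\left(J_0(1-\tan^2\alpha)-2J_1\tan\alpha\right)}{\theta+\alpha},\tag{3.2}$$

$$w_{\theta,\alpha}(s)=\frac1{\eta B(\theta,\alpha)}\int_s^\eta\left(\psi''+\kappa^2\psi\right)\ \text{ for }s\le\eta,\qquad w_{\theta,\alpha}(s)=0\ \text{ for }s>\eta.\tag{3.3}$$

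We will show that $B>0$ and that $w_{\theta,\alpha}$ belongs to $\mathcal W$ and has horizon $\xi$. Finally, for $0<r\le1/2$ define the number $\Gamma(r)$ and the kernel $c_r\in\mathcal W_r$ by

$$\Gamma(r)=\frac{2\pi}{\pi r+\cot\pi r},\qquad c_r(s)=\frac{\Gamma(r)}{2\sin^2\pi r}\left(\cos2\pi s+\sin^2\pi r\right)\quad\text{for }0\le s<r.\tag{3.4}$$

**Theorem 3.1 (The Optimal Nudging Kernel):** *Let $\omega=\eta^{-1}1_{[0,\eta)}$ with $0<\eta\le1/4$. Put $z=\pi\eta$ and*

$$\beta_1=J_0(z)^2+\mathcal J(z)^2-1,\qquad\beta_2=\tan^2z+\frac{\tan z}{z}-1.$$

*Then $0<\beta_1<\beta_2$, and the following statements hold.*

**(I)** *If $\beta\le\beta_1$, there is a unique $\theta\in(0,z]$ with $J_0(\theta)^2+\mathcal J(\theta)^2=1+\beta$, and*

$$\max_{w\in\mathcal W}\lambda=\frac{2a}\eta\,\mathcal J(\theta)^2.$$

*The only maximizer is $w_{\theta,0}$. Its horizon is $\eta/2$.*

**(II)** *If $\beta_1<\beta<\beta_2$, there is a unique $\theta\in(0,z)$ with $B(\theta,z-\theta)=\beta$, and*

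$$\max_{w\in\mathcal W_\eta}\lambda=\frac{2a}\eta\left(\mathcal J(\theta)+J_0(\theta)\tan(z-\theta)\right)^2.$$

*The only maximizer is $w_{\theta,z-\theta}$. Its horizon is $\eta-\theta/(2\pi)\in(\eta/2,\eta)$.*

**(III)** *If $\beta\ge\beta_2$, then*

$$\max_{w\in\mathcal W_\eta}\lambda=(a+b)\Gamma(\eta).$$

*The only maximizer is $b^{-1}((a+b)c_\eta-a\omega)$. Its horizon is $\eta$.*

**Remarks: (i)** All three maximizers satisfy the hypothesis of Proposition 2.1(b). They therefore achieve the stated rate for arbitrarily large perturbations, while no competitor guarantees a better rate even for small ones.

**(ii)** Case (I) places no bound on the horizon. Any weight given to traffic more than $\eta/2$ behind the vehicle makes the kernel strictly suboptimal.

**(iii)** As $\beta\to0$ we have $\beta\sim\theta^2/2$, so the optimal rate is asymptotic to $4b/\eta$. For the kernel $2(1-s)_+$ of [8], $\lambda\le\lambda_1=2b$.

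Case (III) follows from a bound that holds for every look-ahead kernel.

**Theorem 3.2 (Joint Design of Both Kernels):** *Let $0<r\le1/2$. For all $\omega,w\in\mathcal W_r$,*

$$\lambda\le(a+b)\Gamma(r).$$

*Equality holds if $a\omega+bw=(a+b)c_r$, and for $r<1/2$ only in this case. Moreover, $\lambda\le\lambda_1\le4(a+b)=(a+b)\Gamma(1/2)$ for all $\omega,w\in\mathcal W$.*

Thus $\omega=w=c_r$ is optimal at all densities simultaneously, and in the joint design nothing is gained from horizons longer than $1/2$.

The last result concerns a ring of known length on which the undamped waves of [8] occur in the absence of nudging.

**Theorem 3.3 (Ring-Road of Known Length):** *Let $L=1$ and $\omega=\eta^{-1}1_{[0,\eta)}$ with $\eta=1/q$, where $q\ge5$ is an integer. Put $z=\pi\eta$, $h=\eta/2$ and, for $0\le\alpha\le z$,*

$$E_\alpha=\left(0,h-\frac\alpha{2\pi}\right)\cup\left(h,h+\frac\alpha{2\pi}\right),\qquad\bar B(\alpha)=\frac{(z^2+2\alpha^2)\sin z}{2z(2\cos\alpha-1)}.$$

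**(I)** *If $\beta\le\bar B(0)$, then $\max_{w\in\mathcal W}\lambda_1=4b/\eta$. The maximum is attained by $w(s)=2h^{-2}(h-s)_+$.*

**(II)** *If $\beta=\bar B(\alpha)$ with $0<\alpha\le z$, then $\max_{w\in\mathcal W_\eta}\lambda_1=\dfrac{2\pi a\sin z}{2\cos\alpha-1}$. The maximum is attained when $\mu_w$ is uniform on $E_\alpha$.*

**(III)** *If $\beta>\bar B(z)$, then $\max_{w\in\mathcal W_\eta}\lambda_1=\dfrac{2\pi(a+b)\sin z}{2\cos z-1+\frac32z\sin z}$. The maximum is attained when $\mu_w$ is a suitable combination of the uniform measure on $(h,\eta)$ and an atom at $\eta$.*

Since $\bar B$ is continuous and increasing, these cases cover all gains.

## 4. Illustrative Examples

In our normalization, Model 3 of [8, Section 4] has $L=1$, $\eta=0.1$, $\rho^*=1$ and

$$f(\rho)=0.75e^{-\rho},\qquad g(\rho)=\frac{1.6e^{0.9\rho}}{0.6+e^{0.9\rho}}.$$

Then $a\approx0.3549$, $b\approx0.0626$ and $\beta\approx0.176$, while $\beta_1\approx0.0486$ and $\beta_2\approx0.140$. Case (III) of Theorem 3.1 applies and gives $w(s)\approx64.66\cos2\pi s-50.49$ on $[0,0.1)$.

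| Nudging kernel | Horizon | $\lambda_1$ |
|---|---|---|
| Truncated kernel of [8] | 0.154 | at most 0.068 |
| Whole-ring kernel of [8] | 1 | 0.125 |
| $2h^{-2}(h-s)_+$ | 0.05 | 0.719 |
| Theorem 3.1 | 0.1 | 0.7734 |
| Theorem 3.3 | 0.1 | 0.7737 |

**Table 1.** Rates computed from (2.3). All rows have the same fundamental diagram.

The first entry comes from the mode $k=500$. These are worst-case rates, and a particular initial profile may excite the slowest mode only weakly. The last two rows show that exact knowledge of the length is worth less than $0.1\%$ here.

If the gain is lowered to $\beta\le0.048$, Theorem 3.3(I) applies. The optimal rate is then $40b$, compared with $2b$ for the whole-ring kernel, and the horizon is twenty times shorter.

## 5. Proofs of Main Results

We use two classical theorems.

**(K)** (Krein [9]) Let $T$ be real, even and continuous on $[-r,r]$, with $\int_0^r\int_0^rT(x-t)\varphi(x)\overline{\varphi(t)}\,dx\,dt\ge0$ for all $\varphi\in L^2(0,r)$. Then $T(s)=\int\cos ys\,d\sigma(y)$ on $[-r,r]$ for some finite non-negative measure $\sigma$ on $\mathbb R_+$.

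**(F)** (Fejér-Riesz-Akhiezer and Paley-Wiener theorems, see [4]) An entire function of exponential type at most $r$ that is non-negative and integrable on $\mathbb R$ equals $|\hat\varphi|^2$ on $\mathbb R$ for some complex-valued $\varphi\in L^2(0,r)$.

We also need three lemmas.

**Lemma 5.1:** *Fix $\omega$, a set $Y\subset\mathbb R_+$ and a number $\lambda^*$. Let $w^*\in\mathcal W_r$, and suppose that its function (2.3) satisfies $\Lambda^*\ge\lambda^*$ on $Y$. Let $\sigma\neq0$ be a finite non-negative measure carried by $\{y\in Y:\Lambda^*(y)=\lambda^*\}$. Suppose that, for some $\gamma>0$,*

$$S(s):=\int(1-\cos ys)\,d\sigma(y)\le\gamma s\quad\text{on }(0,r],$$

*with equality $\mu_{w^*}$-a.e. Then $\inf_Y\Lambda\le\lambda^*$ for every $w\in\mathcal W_r$. Equality implies that $\Lambda=\lambda^*$ $\sigma$-a.e. and $S(s)=\gamma s$ $\mu_w$-a.e.*

**Proof:** By Fubini's theorem,

$$\int\Lambda\,d\sigma=a\int S\,d\mu_\omega+b\int S\,d\mu_w\le a\int S\,d\mu_\omega+b\gamma=\int\Lambda^*d\sigma=\lambda^*\sigma(Y).$$

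Both assertions follow. $\triangleleft$

**Lemma 5.2:** *Let $\phi$ be real and Lipschitz on $[0,r]$ with $\phi(r-x)=\phi(x)$, and let $\psi(s)=\int_0^{r-s}\phi(x)\phi(x+s)dx$. Then $\psi'$ is Lipschitz, $\psi'(0)=\psi'(r)=-\phi(0)^2$, and*

$$\psi(r-u)=(\phi*\phi)(u),\qquad\psi''(r-u)=2\phi(0)\phi'(u)+(\phi'*\phi')(u)\ \text{ a.e.}\tag{5.1}$$

*Moreover, for all real $\kappa,y$,*

$$\int_0^r(\psi''+\kappa^2\psi)\cos ys\,ds=\phi(0)^2(1-\cos yr)-\tfrac12(y^2-\kappa^2)|\hat\phi(y)|^2.\tag{5.2}$$

**Proof:** Symmetry gives the first formula in (5.1). Hence $-\psi'(r-u)=\phi(0)\phi(u)+(\phi'*\phi)(u)$. This gives the second formula, and also the boundary values, because $(\phi'*\phi)(r)=\int_0^r\phi'\phi=0$. For (5.2), integrate by parts twice and use $\psi(r)=0$ and $2\int_0^r\psi\cos ys\,ds=|\hat\phi(y)|^2$. $\triangleleft$

**Lemma 5.3:** *If $\omega,w\in\mathcal W_r$, $r\le1/2$ and $\lambda>0$, there exist $\kappa_1\in(0,2\pi]$ and $\varphi\in L^2(0,r)$ such that*

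$$\Lambda(y)-\lambda=(y^2-\kappa_1^2)|\hat\varphi(y)|^2\quad\text{for all }y\in\mathbb R.$$

*If $\Lambda(2\pi)=\lambda$, then one can take $\kappa_1=2\pi$.*

**Proof:** The function $\Lambda$ is even, bounded on $\mathbb R$, and entire of exponential type at most $r$. It increases strictly on $[0,2\pi]$, since $\Lambda'(y)=\int s\sin ys\,d\nu$. Also $\Lambda(0)=0<\lambda\le\Lambda(2\pi)$. Let $\kappa_1\in(0,2\pi]$ solve $\Lambda(\kappa_1)=\lambda$. The quotient $(\Lambda(y)-\lambda)/(y^2-\kappa_1^2)$ is entire, non-negative on $\mathbb R$ and $O(y^{-2})$ there, so (F) applies. $\triangleleft$

**Proof of Theorem 3.2:** Take $\phi(x)=\cos2\pi(x-r/2)$ in Lemma 5.2. Then

$$\psi(s)=\tfrac12(r-s)\cos2\pi s+\tfrac1{4\pi}\sin2\pi(r-s),\qquad\psi''+4\pi^2\psi=2\pi\sin2\pi s.$$

The measure $\mu_{c_r}$ is $\Gamma(r)/(2\sin^2\pi r)$ times $\cos^2(\pi r)\delta_r+2\pi\sin(2\pi s)1_{(0,r)}ds$. If $a\omega+bw=(a+b)c_r$, then (5.2) gives

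$$\Lambda(y)=(a+b)\Gamma(r)\left(1+\frac{(y^2-4\pi^2)|\hat\phi(y)|^2}{4\sin^2\pi r}\right).\tag{5.3}$$

Hence $\lambda=(a+b)\Gamma(r)$ in this case.

For the upper bounds, start from the Fourier series

$$\sum_{k\ge1\text{ odd}}\frac2{\pi^2k^2}(1-\cos2\pi ks)=\operatorname{dist}(s,\mathbb Z)\le s\qquad(s\ge0).\tag{5.4}$$

Its coefficients add up to $1/4$, so integration against $\nu$ gives $\lambda_1\le4(a+b)$. This also settles the case $r=1/2$.

Now let $r<1/2$, and consider the eigenvalue problem

$$-u''=y^2u\ \text{ on }(0,r/2),\qquad u'(0)=0,\qquad u'(r/2)=-2\pi\tan(\pi r)\,u(r/2).$$

The positive function $\cos2\pi x$ is an eigenfunction. Hence the eigenfunctions are $\cos y_jx$ with $2\pi=y_0<y_1<\cdots$. The Green function is $\tau-\max(x,t)$, where $\tau=r/2+\cot(\pi r)/(2\pi)=1/\Gamma(r)$. By Mercer's theorem it equals $\sum_j\sigma_j\cos y_jx\cos y_jt$, with all $\sigma_j>0$. Taking $x=t=s/2$ gives

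$$\sum_j\sigma_j=\tau,\qquad\sum_j\sigma_j(1-\cos y_js)=s\quad\text{for }0\le s\le r.$$

Therefore $\sum_j\sigma_j\Lambda(y_j)=a+b$, and $\lambda\le(a+b)\Gamma(r)$.

If equality holds, then $\Lambda(y_j)=\lambda$ for all $j$. Lemma 5.3 applies with $\kappa_1=2\pi$, and $\hat\varphi(\pm y_j)=0$ for $j\ge1$. Translate $\varphi$ to $(-r/2,r/2)$. Its even part is orthogonal to $\cos y_jx$ for all $j\ge1$, so it is a multiple of $\cos2\pi x$. If $\varphi_o$ is its odd part, integration by parts shows that $\int_x^{r/2}\varphi_o$ has the same orthogonality property. This multiple of $\cos2\pi x$ vanishes at $r/2$, so $\varphi_o=0$.

Thus $\Lambda-\lambda$ is a multiple of $(y^2-4\pi^2)|\hat\phi|^2$, and $\Lambda(0)=0$ forces (5.3). Since $\Lambda$ determines $\nu$, we obtain $a\omega+bw=(a+b)c_r$. $\triangleleft$

**Proof of Theorem 3.1:** The function $b^{-1}((a+b)c_\eta-a\omega)$ has integral one and decreases on $[0,\eta)$. It is non-negative exactly when $\frac12(a+b)\Gamma(\eta)\cot^2z\ge a/\eta$, that is, when $\beta\ge\beta_2$. So (III) follows from Theorem 3.2.

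For the other cases, let $\phi,\psi$ be given by (3.1) and put $p=\psi''+\kappa^2\psi$. The function $\phi$ is positive, Lipschitz and symmetric, with $\phi(0)=1$. Write

$$J(r)=J_0(\kappa r),\qquad K(r)=\kappa J_1(\kappa r)/r.$$

Their Laplace transforms in the variable $\zeta$ are $(\zeta^2+\kappa^2)^{-1/2}$ and $(\zeta^2+\kappa^2)^{1/2}-\zeta$. Consequently,

$$(J*J)(r)=\kappa^{-1}\sin\kappa r,\qquad J+1*K*J=1.\tag{5.5}$$

*Step 1: $p=0$ on $(\xi,\eta)$ and $p>0$ a.e. on $(0,\xi)$.*

For $s>\xi$, (5.1) and (5.5) give $\psi(s)=\kappa^{-1}\sin\kappa(\eta-s)$. Hence $p(s)=0$.

For $0<s<d$, note that $|\phi'|\le\kappa\phi$ a.e., because $\theta,\alpha\le\pi/4$. Thus $\phi'*\phi'+\kappa^2\phi*\phi\ge0$, and (5.1) gives

$$p(s)\ge2\phi'(\eta-s)=2\kappa J_1(\kappa s)>0.$$

For $d<s<\xi$, let $e(r)=J(d-r)-A\cos(\alpha+\kappa r)$ on $[0,d]$ and $e(r)=0$ for $r<0$. Then $e(0)=0$, $e'\ge0$, and

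$$\phi(x)=\phi_c(x)+e(d-x)+e(x-\xi),\qquad\phi_c(x):=A\cos\kappa(x-h).$$

Taking the supports into account, we find

$$\psi(s)=\int_0^{\eta-s}\phi_c(x)\phi_c(x+s)\,dx+2\int_0^de(d-x)\phi_c(x+s)\,dx+(e*e)\big((s+d-\xi)_+\big).$$

The operator $d^2/ds^2+\kappa^2$ maps the first term to $A^2\kappa\sin\kappa s$ and annihilates the second. Therefore

$$p(s)=A^2\kappa\sin\kappa s+(e'*e'+\kappa^2e*e)\big((s+d-\xi)_+\big)>0.$$

*Step 2: $\int_0^\eta sp(s)\,ds=\eta B(\theta,\alpha)$.*

By Lemma 5.2 and Fubini's theorem,

$$\int_0^\eta sp\,ds=-\eta+\int_0^\eta\phi^2+\kappa^2\int_0^\eta s\psi\,ds,\qquad\int_0^\eta s\psi\,ds=\int_0^\eta\left(\int_0^x\phi\right)\left(\int_x^\eta\phi\right)dx.$$

Put $Z(t)=\kappa\int_{t/\kappa}^h\phi$. Then $Z(0)=M$ and $Z(\theta)=J_0(\theta)\tan\alpha$. By symmetry,

$$1+\frac1\eta\int_0^\eta sp\,ds=M^2+\frac1{\theta+\alpha}\int_0^{\theta+\alpha}\left(Z'^2-Z^2\right)dt.$$

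On $[0,\theta]$ we have $Z'=-J_0$, and $t(J_0^2-Z^2-2ZJ_1)$ is a primitive of the integrand. On $[\theta,\theta+\alpha]$ we have $Z=A\sin(\theta+\alpha-t)$, and the integral is $J_0(\theta)^2\tan\alpha$. Comparison with (3.2) proves the claim.

Steps 1 and 2 show that $B>0$ and that $w_{\theta,\alpha}\in\mathcal W$ has horizon $\xi$. Next,

$$B(\theta,0)=J_0(\theta)^2+\mathcal J(\theta)^2-1\to0\ \text{ as }\theta\to0,\qquad B(z,0)=\beta_1<z^2<\beta_2=B(0,z).$$

By continuity, a parameter $\theta$ as in (I) or (II) exists. Fix one, with $\alpha=0$ in case (I) and $\alpha=z-\theta$ in case (II). Then $\kappa\le2\pi$ and $\xi=h$ in case (I), while $\kappa=2\pi$ in case (II). In both cases $\xi<\eta$.

For $w^*=w_{\theta,\alpha}$, the measure in (2.3) is $\nu^*=a\eta^{-1}(\delta_\eta+p\,ds)$. Formula (5.2) at $y=0$ gives $\int p=2M^2$, and for general $y$ it then gives

$$\Lambda^*(y)=\lambda^*+\frac a{2\eta}(y^2-\kappa^2)|\hat\phi(y)|^2,\qquad\lambda^*:=\frac{2aM^2}\eta.\tag{5.6}$$

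Thus $\Lambda^*\ge\lambda^*$ on $[2\pi,\infty)$. We now construct the measure required by Lemma 5.1.

*Step 3: A convolution kernel that annihilates $\phi$.*

Let $A_0=0$ in case (I) and $A_0=A$ in case (II). On $[0,d]$ define

$$e_0(r)=J(d-r)-A_0\cos(\alpha+\kappa r),\qquad R(0)=0,\qquad R'=2(e_0+1*K*e_0).$$

We have $e_0(0)\ge0$, and $e_0'>0$, $K>0$ on $(0,d)$. Hence $R'(0)\ge0$ and $R''>0$ on $(0,d)$. By (5.5), $(R*J)'=R'*J=2\cdot1*e_0$. Define

$$T(s)=\tau-|s|+R\big((|s|-\xi)_+\big)\ \ (|s|\le\eta),\qquad U(x)=\int_0^\eta T(x-t)\phi(t)\,dt\ \ (0\le x\le\eta),$$

where $\tau>0$ is determined by

$$\tau\int_0^\eta\phi=\int_0^\eta|h-t|\phi(t)\,dt+\frac{2A_0}{\kappa^2}.\tag{5.7}$$

For $x\ge h$,

$$U(x)=\int_0^\eta(\tau-|x-t|)\phi(t)\,dt+(R*J)\big((x-\xi)_+\big).$$

So $U'$ is Lipschitz on $[h,\eta]$, with $U'(h)=0$, $U(h)=2A_0/\kappa^2$, and

$$U''(x)=-2\phi(x)+2e_0(x-\xi)1_{x>\xi}=-2A_0\cos\kappa(x-h)\quad\text{a.e. on }(h,\eta).$$

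By symmetry, $U(x)=2A_0\kappa^{-2}\cos\kappa(x-h)$ on all of $[0,\eta]$.

Let $m(y)=\int_0^\eta\phi(t)\cos y(t-h)\,dt$. Then $|m|=|\hat\phi|$, and $m(y)>0$ for $0\le y\le\pi/\eta$. Put

$$c_0=\frac{2A_0}{\kappa^2m(\kappa)}\ge0,\qquad T_1(s)=T(s)-c_0\cos\kappa s.$$

Since $\int_0^\eta\cos\kappa(x-t)\,\phi(t)\,dt=m(\kappa)\cos\kappa(x-h)$, we conclude that

$$\int_0^\eta T_1(x-t)\phi(t)\,dt=0\quad\text{for }0\le x\le\eta.\tag{5.8}$$

*Step 4: $T_1$ is positive definite.*

As a distribution on $(-\eta,\eta)$, $T_1''=-2\delta_0+N$, where

$$N=R'(0)(\delta_\xi+\delta_{-\xi})+\left(R''(|s|-\xi)1_{|s|>\xi}+c_0\kappa^2\cos\kappa s\right)ds.$$

The even measure $N$ is non-negative, because $\kappa\eta\le\pi/2$. In both cases its density is positive on $(h,\eta)$. Extend $\phi$ by zero. Differentiating (5.8) twice gives

$$2\phi(x)=\int\phi(x-s)\,dN(s)\quad\text{for a.e. }x\in(0,\eta).\tag{5.9}$$

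For $\varphi\in L^2(0,\eta)$, let $Q(\varphi)=\iint T_1(x-t)\varphi(x)\overline{\varphi(t)}\,dx\,dt$. Choose $c\in\mathbb C$ so that $\varphi-c\phi$ has integral zero. Write $\varphi-c\phi=\Phi'$ with $\Phi(0)=\Phi(\eta)=0$, set $\chi=\Phi/\phi$, and extend $\Phi$ and $\chi$ by zero. By (5.8), $Q(\varphi)=Q(\Phi')$. Integrating by parts, and then using (5.9) and the evenness of $N$, we get

$$\begin{aligned}Q(\varphi)&=2\int|\Phi|^2dx-\iint\Phi(x)\overline{\Phi(x-s)}\,dx\,dN(s)\\&=\frac12\iint|\chi(x)-\chi(x-s)|^2\phi(x)\phi(x-s)\,dx\,dN(s)\ \ge\ 0.\end{aligned}$$

If $Q(\varphi)=0$, then by continuity $\chi(x)=\chi(t)$ whenever $x,t\in[0,\eta]$ and $|x-t|\ge h$. Since $\chi(0)=\chi(\eta)=0$, it follows that $\chi=0$. Hence

$$Q(\varphi)=0\iff\varphi\in\mathbb C\phi.\tag{5.10}$$

*Step 5: Optimality.*

By (K), $T_1(s)=\int\cos ys\,d\sigma_1(y)$ on $[-\eta,\eta]$ for a finite non-negative measure $\sigma_1$. Therefore

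$$Q(\varphi)=\frac12\int\left(|\hat\varphi(y)|^2+|\hat\varphi(-y)|^2\right)d\sigma_1(y).\tag{5.11}$$

Because $Q(\phi)=0$, the measure $\sigma_1$ is carried by the zeros of $\hat\phi$ in $\mathbb R_+$. All of these exceed $\pi/\eta\ge4\pi$.

Set $\sigma=\sigma_1+c_0\delta_\kappa$, and recall that $c_0>0$ only in case (II), where $\kappa=2\pi$. The measure $\sigma$ has mass $\tau$. By (5.6) it is carried by $\{y\ge2\pi:\Lambda^*(y)=\lambda^*\}$. For $0<s\le\eta$,

$$S(s)=\tau-T(s)=s-R\big((s-\xi)_+\big)\le s,$$

with equality exactly when $s\le\xi$. In case (I), (5.7) gives $\tau<h$, so that also $S(s)\le2\tau<s$ for every $s\ge\eta$.

Apply Lemma 5.1 with $Y=[2\pi,\infty)$ and $\gamma=1$, taking $r=\eta$ in case (II) and any $r\ge\eta$ in case (I). It shows that $w^*$ is optimal and that the maximum is $\lambda^*$.

*Step 6: Uniqueness.*

Let $w$ be a maximizer. By Lemma 5.1, $\mu_w$ is carried by $(0,\xi]$ and $\Lambda=\lambda^*$ $\sigma$-a.e. Take $\kappa_1,\varphi$ from Lemma 5.3 with $r=\eta$. Then $\hat\varphi(\pm y)=0$ for $\sigma_1$-a.e. $y$, so $\varphi=c\phi$ by (5.10) and (5.11). Formula (5.2) with $\kappa_1$ in place of $\kappa$, together with uniqueness of Fourier transforms, gives

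$$\nu=2|c|^2\left(\delta_\eta+\big(p+(\kappa_1^2-\kappa^2)\psi\big)1_{(0,\eta)}ds\right).$$

Since $\xi<\eta$, the atom of $\nu$ at $\eta$ is $a/\eta$. Hence $2|c|^2=a/\eta$. On $(\xi,\eta)$ both $\nu$ and $p$ vanish while $\psi>0$. Hence $\kappa_1=\kappa$. Thus $\nu=\nu^*$ and $w=w^*$.

Finally, $\theta$ is unique: it is determined by the optimal rate in case (I), and by the horizon of the maximizer in case (II). $\triangleleft$

**Proof of Theorem 3.3:** Consider $\nu^*=D_0\delta_\eta+D\,1_{E_\alpha}ds$ with

$$0<D\le\frac{4\pi D_0\sin z}{2\cos\alpha-1}.\tag{5.12}$$

Direct integration gives $\int_{E_\alpha}s\,ds=(z^2+2\alpha^2)/(8\pi^2)$ and

$$\Lambda^*(2\pi k)=Dh+2D_0\sin^2kz-\frac{D\sin kz}{2\pi k}(2\cos k\alpha-1).$$

If $q$ divides $k$, this equals $Dh$. Otherwise $|\sin kz|\ge\sin z$, and we claim that

$$\frac{2\cos k\alpha-1}{k\sin kz}\le\frac{2\cos\alpha-1}{\sin z}.$$

Note that $2\cos\alpha-1\ge2\cos(\pi/5)-1>1/2$. For $k<q$, the claim follows from $\sin kz\ge\sin z$ and $\cos k\alpha\le\cos\alpha$. For $k>q$ we have $k\ge6$, so the left side is at most $1/(2\sin z)$. Therefore $\Lambda^*(2\pi k)\ge Dh$ for all $k$. Equality also holds at $k=1$ when it holds on the right of (5.12).

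Choose the parameters as follows.

* In case (I), take $\alpha=0$, $D_0=a/\eta$ and $D=2b/h^2$. Then (5.12) is the condition $\beta\le\bar B(0)$.
* In case (II), take $D_0=a/\eta$ and equality in (5.12).
* In case (III), take $\alpha=z$, $D_0=(a+b)/(\eta(1+\bar B(z)))>a/\eta$ and equality in (5.12).

In each case $b^{-1}(\nu^*-a\eta^{-1}\delta_\eta)$ is non-negative with first moment one. It thus equals $\mu_{w^*}$ for some $w^*\in\mathcal W_\eta$, and $Dh$ is the stated rate.

For the upper bound in case (I), replace $s$ by $qs$ in (5.4) and integrate against $\nu$. The atom of $\mu_\omega$ contributes nothing, so $\lambda_1\le4qb$ for all $w\in\mathcal W$.

In cases (II) and (III), let $\gamma=2\pi\sin z\sin\alpha/\alpha$ and $\ell(s)=-\gamma s-\cos2\pi s$. The function $\ell$ is convex on $[0,\eta]$, and

$$\ell(h+t)-\ell(h-t)=2(\sin z\sin2\pi t-\gamma t).$$

This is non-negative for $0\le t\le\alpha/(2\pi)$ and non-positive for $\alpha/(2\pi)\le t\le h$. Hence $P(s)=\max(\ell(s),\ell(\eta-s))$ agrees with $\ell$ at $0$ and on the closure of $E_\alpha$. Since $P$ is Lipschitz, convex and symmetric about $h$, on $[0,\eta]$ we have

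$$P(s)=P_0+\sum_{j\ge1}P_j\cos2\pi jqs,\qquad P_j=\frac{2q}{(2\pi jq)^2}\int_{(0,\eta)}(1-\cos2\pi jqs)\,dP'(s)\ge0.$$

For $\sigma=\delta_{2\pi}+\sum_{j\ge1}P_j\delta_{2\pi jq}$ we obtain

$$S(s)=1-\cos2\pi s+P(0)-P(s)\le\gamma s\quad\text{on }[0,\eta],$$

with equality on the closure of $E_\alpha$, which carries $\mu_{w^*}$. Lemma 5.1 with $Y=\{2\pi,4\pi,\dots\}$ finishes the proof. $\triangleleft$

## 6. Concluding Remarks

For a fixed fundamental diagram, the shape of the nudging kernel can change the guaranteed decay rate by an order of magnitude. Weak nudging is best spent on the waves that uniform look-ahead fails to damp, whose wavelengths are close to $\eta,\eta/2,\dots$. A horizon of $\eta/2$ suffices for this. Beyond the first threshold, the longest wave on the ring also limits the rate, and the optimal kernel reaches further back.

Theorem 3.1 leaves open the optimum when the admissible horizon is shorter than the horizon of the maximizer found there, and when it is longer than $\eta$ while $\beta>\beta_1$. In the second case Theorem 3.2 still provides an upper bound. Prescribed look-ahead kernels other than the uniform one also remain to be studied.

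## Appendix

**Proof of Proposition 2.1:** Unless stated otherwise, constants depend only on $f,g,\omega,w,\rho_{\min},\rho_{\max}$. Put

$$\mathcal P\rho=\int(\rho(x+s)-\rho(x))\,d\mu_\omega(s),\qquad\mathcal Q\rho=\int(\rho(x-s)-\rho(x))\,d\mu_w(s).$$

Let $F=-f'g$ and $G=fg'$, with each factor evaluated at its average in (2.2). Both are bounded above and below by positive constants. We have $v_x=-F\mathcal P\rho-G\mathcal Q\rho$, so (2.1) reads

$$\rho_t+v\rho_x=\rho\,(F\mathcal P\rho+G\mathcal Q\rho).\tag{A.1}$$

*Existence and uniqueness.* Let $\bar\rho$ be continuous, periodic and Lipschitz in $x$, with values in $[\min\rho_0,\max\rho_0]$. Let $\bar v,\bar F,\bar G$ be the corresponding coefficients. Solve along characteristics the linear problem

$$\rho_t+\bar v\rho_x=\bar\rho\bar F\int(\bar\rho(x+s)-\rho(x))\,d\mu_\omega+\bar\rho\bar G\int(\bar\rho(x-s)-\rho(x))\,d\mu_w,\qquad\rho[0]=\rho_0.$$

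The right side drives $\rho$ toward a value in $[\min\rho_0,\max\rho_0]$, so $\rho$ stays in that interval. Since $|\bar v_x|\le C$,

$$\operatorname{Lip}\rho[t]\le\operatorname{Lip}\rho_0+C\int_0^t\left(1+\operatorname{Lip}\rho[t']+\operatorname{Lip}\bar\rho[t']\right)dt'.$$

The map $\bar\rho\mapsto\rho$ therefore preserves the bound $1+\operatorname{Lip}\rho[t]\le(1+\operatorname{Lip}\rho_0)e^{2Ct}$. On this set, for $t\le t_1$, Gronwall's lemma gives

$$\|\rho_1[t]-\rho_2[t]\|_\infty\le C(t_1,\rho_0)\int_0^t\|\bar\rho_1[t']-\bar\rho_2[t']\|_\infty\,dt'.$$

Picard iteration yields a global solution, and the same estimate gives uniqueness. The mean is conserved. Restarting at any time shows that $\min\rho[t]$ does not decrease and $\max\rho[t]$ does not increase. Write $u=\rho-\rho^*$.

*Part (a).* Take $u[0]=\varepsilon\cos yx$ with $y=2\pi k/L$ and $\varepsilon$ small. Then $\|u[t]\|_\infty\le\varepsilon$ for all $t$. With $v^*=f(\rho^*)g(\rho^*)$,

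$$\rho v=\rho^*v^*+v^*u-a\int\omega(s)u(x+s)\,ds+b\int w(s)u(x-s)\,ds+O(\varepsilon^2).$$

The $k$-th Fourier coefficient of $u$ thus satisfies $\dot u_k=\zeta u_k+O(\varepsilon^2)$, where

$$\operatorname{Re}\zeta=-y\int(a\omega+bw)\sin ys\,ds=-\Lambda(y).$$

Dividing (2.4) by $\varepsilon$ and letting $\varepsilon\to0$ gives $e^{-\Lambda(y)t}\le Ce^{-\gamma t}$ for each $t$. Hence $\gamma\le\Lambda(y)$.

*Part (b).* Suppose that $\mu_w\ge c\,ds$ on $[s_1,s_2]$, and let $I$ be the middle half of this interval. Choose $\delta>0$ so that characteristics travel at most $(s_2-s_1)/4$ in time $\delta$. Fix $t_0$, and let $n$ be either $\rho-\min\rho[t_0]$ or $\max\rho[t_0]-\rho$. Then $n\ge0$ for $t\ge t_0$, and (A.1) gives

$$n_t+vn_x\ge-C_1n+c_1\int_{s_1}^{s_2}n(t,x-s)\,ds.$$

Integrating along characteristics, $\tilde n=e^{C_1(t-t_0)}n$ satisfies

$$\tilde n(t,x)\ge c_1\int_{t_0}^t\int_I\tilde n(t',x-s)\,ds\,dt'\quad\text{for }t_0\le t\le t_0+\delta.$$

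Iterate this inequality $j$ times, with $j$ so large that the $j$-fold convolution of $1_I$ has a positive lower bound on an interval of length one. The mean $\bar n$ of $n[t]$ is constant in time, so $n(t_0+\delta,x)\ge\epsilon\bar n$ for a constant $\epsilon\in(0,1)$. Thus both $\rho^*-\min\rho$ and $\max\rho-\rho^*$ contract by the factor $1-\epsilon$ in time $\delta$. It follows that

$$\int_0^\infty\|u[t]\|_\infty\,dt\le\frac\delta\epsilon\|u[0]\|_\infty.\tag{A.2}$$

We now use the functional $V=\int_0^L(\rho\ln(\rho/\rho^*)-u)\,dx$ of [8]. By Taylor's theorem,

$$2V\min\rho[t]\le\|u[t]\|_2^2\le2V\max\rho[t].\tag{A.3}$$

Moreover, $\dot V=-\int uv_x=\int u(F\mathcal Pu+G\mathcal Qu)$. The operators $\mathcal P,\mathcal Q$ are bounded on $L^2$, and $|\rho^*F-a|+|\rho^*G-b|\le C\|u\|_\infty$. As in [7], Parseval's identity gives $\int u(a\mathcal Pu+b\mathcal Qu)\le-\lambda_L\|u\|_2^2$. Together with (A.3), these facts give

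$$\dot V\le\left(-2\lambda_L+C\|u[t]\|_\infty\right)V.$$

Estimate (2.4) with $\gamma=\lambda_L$ now follows from (A.2), (A.3) and Gronwall's lemma. $\triangleleft$
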